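\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\ff{\varphi}
\def\al{\alpha}
\def\bt{\beta}
\def\ga{\gamma}
\def\ka{\kappa}
\def\la{\lambda}
\def\si{\sigma}
\def\te{\theta}
\def\de{\delta}
\def\ep{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{On the exact order of convergence of weak greedy algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case error of the Weak Greedy Algorithm in a Hilbert space, measured against the product $\|f\|^{1-\al}\|f\|_{A_1}^\al$. We find its exact order for every nonincreasing weakness sequence $\{t_k\}$ and every $\al\in(0,1]$. For the algorithm with parameter $b$ the upper bound holds for all $b\in(0,1]$, and it is attained when $(2-b)\lim t_k\le1$. Without monotonicity, we find the exact order when $\sum t_k^2/k<\infty$, and the asymptotics of the logarithm of the error when the arithmetic means of $t_k$ tend to zero.
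\end{abstract}

\section{Introduction}\label{I}

A weak greedy algorithm solves its selection problem at step $k$ only up to a factor $t_k$. We ask how its error after $m$ steps depends on $t_1,\dots,t_m$.

Let $H$ be an infinite-dimensional real Hilbert space. A dictionary is a set $\D=-\D$ of unit vectors whose span is dense in $H$. The closed convex hull of $\D$ is denoted by $A_1(\D)$, and $\|f\|_{A_1(\D)}:=\inf\{M>0:f/M\in A_1(\D)\}$. Fix a weakness sequence $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$ and $b\in(0,1]$, and write
$$
\ka_k:=(2-b)t_k .
$$

{\bf Weak Greedy Algorithm with parameter $b$ (WGA($\tau,b$)).} Put $f_0:=f$. At step $m\ge1$ choose any $\ff_m\in\D$ with
$$
\<f_{m-1},\ff_m\>\ge t_m\sup_{g\in\D}\<f_{m-1},g\>,
$$
and put $f_m:=f_{m-1}-b\<f_{m-1},\ff_m\>\ff_m$.

The case $b=1$ is the usual Weak Greedy Algorithm. If also $t_k\equiv1$, it is the Pure Greedy Algorithm (PGA). Following \cite{T23,ST}, for $\al\in(0,1]$ we consider
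$$
\ga_m^{\tau,b}(\al,H):=\sup\frac{\|f_m\|}{\|f\|^{1-\al}\|f\|_{A_1(\D)}^\al},
$$
with the supremum over all $\D$, all $f$ with $0<\|f\|_{A_1(\D)}<\infty$, and all realizations of the algorithm. The main theorem of Temlyakov \cite{T23} states that for constant $\tau$
\be\label{old}
\ga_m^{\tau,b}(\al,H)\le\Big(1+b(2-b)\sum_{k=1}^mt_k^2\Big)^{-\al/2},\qquad \al\le\frac{\ka_m}{2+\ka_m}.
\ee
Spivak and Temlyakov \cite{ST} extended (\ref{old}) to nonincreasing $\tau$ and left open how to remove monotonicity. The admissible exponent in (\ref{old}) depends only on the smallest parameter $t_m$, which is costly when $t_m\to0$.

More is known for the PGA with $\al=1$. The bound $m^{-1/6}$ of \cite{DT} was improved in \cite{KT}, and then by Sil'nichenko \cite{Sil} to $Cm^{-0.182\dots}$. After the lower bounds of \cite{LT03,Liv}, Klusowski and Siegel \cite{KS} proved that this exponent cannot be increased. For variable $\tau$ and $b=1$ the question of convergence is settled by \cite{LT01,T02,Nov}. Namely, the algorithm converges for all $f$ and $\D$ if and only if
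\be\label{crit}
\sum_{j\ge0}\Big(2^{-j}\sum_{2^j\le k<2^{j+1}}t_k^2\Big)^{1/2}=\infty .
\ee

To state our first result, put for $0\le\te\le7/2$
\be\label{Phi}
\Phi(\te):=\te\min_{x\ge1}\,(x^{-1-\te}+x-1).
\ee
The minimum is attained at $X=X_\te:=(1+\te)^{1/(2+\te)}$. Let $L=L_\te:=\ln X_\te$. On $[0,7/2]$ we have $X<2$ and $\te L\le0.96$, so
$$
\Phi'(\te)=X^{-1-\te}(1-\te L)+X-1>0.
$$
Also $\Phi(1.2)>1$ and $\Phi(7/2)>2$. Hence $\Phi$ has an increasing Lipschitz inverse $\Theta$ on $[0,2]$. Define
$$
\bt(\ka):=\frac{\Theta(\ka)}{2+\Theta(\ka)} .
$$
For $\te>0$ the minimum in (\ref{Phi}) is less than one, and therefore $\bt(\ka)>\ka/(2+\ka)$ for $\ka>0$. Near zero, $\bt(\ka)=\ka/2-\ka^2/4+O(\ka^3)$. The number $\bt(1)/2$ is Sil'nichenko's exponent. It is noted in \cite{KS} that his method gives the exponent $\bt(2-b)/2$ when $t_k\equiv1$ and $\al=1$.

\begin{Theorem}\label{T1}
Let $\tau$ be nonincreasing, let $\al,b\in(0,1]$, and put
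$$
R_m:=\exp\Big(-\frac12\sum_{k=1}^m\frac{\min\{\al,\bt(\ka_k)\}}{k}\Big).
$$
Then $\ga_m^{\tau,b}(\al,H)\le Cb^{-\al/2}R_m$ with an absolute constant $C$. If $\lim\ka_k\le1$, then also $\ga_m^{\tau,b}(\al,H)\ge c(\tau,b,\al)R_m$ with $c(\tau,b,\al)>0$.
\end{Theorem}

The condition $\lim\ka_k\le1$ holds for every such $\tau$ if $b=1$, and for every $b$ if $t_k\to0$. For example, for $b=1$, each $\al\in(0,1]$ and $m\ge2$,
\begin{align*}
t_k=1/\ln(k+2):&\qquad \ga_m^{\tau,1}(\al,H)\asymp(\ln m)^{-1/4},\\
t_k=1/\sqrt{\ln(k+2)}:&\qquad \ga_m^{\tau,1}(\al,H)\asymp(\ln m)^{1/8}e^{-\frac12\sqrt{\ln m}}.
\end{align*}
In the first case the best bound that follows from (\ref{old}) does not tend to zero. In the second it is of order $e^{-\frac14\sqrt{\ln m}}$.

For constant $\tau$ with $\ka_k\equiv\ka>0$, Theorem \ref{T1} extends the rate $m^{-\al/2}$ from the range in (\ref{old}) to $\al\le\bt(\ka)$, at the price of a constant factor. For $\ka\le1$ no further extension is possible. We do not determine the exact order for $\al>\bt(\lim\ka_k)$ when $\lim\ka_k>1$.

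Our second result needs no monotonicity. Put
$$
I_m(\tau):=\min\Big\{\sum_{k=1}^mu_k^2:\ u_k\ge0,\ \ u_k\sum_{j=1}^ku_j\ge t_k,\ \ k=1,\dots,m\Big\}.
$$
This extremal problem comes from the convergence criterion of \cite{T02}. Novikov \cite{Nov} showed that its version with $m=\infty$ is equivalent, up to constant factors, to the sum in (\ref{crit}).

\begin{Theorem}\label{T2}
For every weakness sequence $\tau$ and all $\al,b\in(0,1]$,
\be\label{main2}
\Big|\ln\ga_m^{\tau,b}(\al,H)+\frac{2-b}{2}\,I_m(\tau)\Big|\le C(\al,b)S_m,\qquad S_m:=1+\sum_{k=1}^m\frac{t_k^2}{k}.
\ee
In particular, if $\sum t_k^2/k<\infty$, then
$$
\ga_m^{\tau,b}(\al,H)\asymp\exp\Big(-\frac{2-b}{2}I_m(\tau)\Big).
$$
If $m^{-1}\sum_{k\le m}t_k\to0$ and $I_m(\tau)\to\infty$, then $\ln\ga_m^{\tau,b}(\al,H)\sim-\frac{2-b}2I_m(\tau)$.
\end{Theorem}

The lower bound in Theorem \ref{T2} is attained for all $m$ at once, by a single element that is a combination of two vectors of the dictionary. Theorem \ref{T1} is proved in Section \ref{M} and Theorem \ref{T2} in Section \ref{A}.

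\section{Monotone weakness sequences}\label{M}

For a realization of the WGA($\tau,b$) put
$$
a_k:=\|f_k\|^2,\qquad y_k:=\<f_{k-1},\ff_k\>,\qquad r_k:=\sup_{g\in\D}\<f_k,g\>,
$$
and, as in \cite{DT,T23}, $B_k:=\|f\|_{A_1(\D)}+b\sum_{j\le k}y_j$. Since $\|f_k\|_{A_1(\D)}\le B_k$, for any $\tau$ we have
\be\label{basic}
a_k=a_{k-1}-b(2-b)y_k^2,\qquad y_k\ge t_kr_{k-1},\qquad \<f_n,f_k\>\le r_nB_k .
\ee
In particular, $y_kB_{k-1}\ge t_ka_{k-1}$.

In the rest of this section $\tau$ is nonincreasing, $\te_k:=\Theta(\ka_k)$ and $\bt_k:=\bt(\ka_k)$. The next lemma compares residuals at two different times, an idea due to \cite{KT,Sil}. The point here is that the constant stays bounded when the exponent varies.

\begin{Lemma}\label{L1}
With an absolute constant $C$,
$$
a_m\le Ca_i\prod_{k=i+1}^m(B_{k-1}/B_k)^{\te_k},\qquad 0\le i\le m .
$$
\end{Lemma}

\begin{proof}
We may assume that $T:=\ln(B_m/B_i)>2$. Let $a(s)$ be the piecewise linear function on $[B_i,B_m]$ with $a(B_k)=a_k$, and put $a(s):=a_i$ for $s<B_i$. For $s\in(B_k,B_{k+1})$ put $r(s):=r_k$ and $\ka(s):=\ka_{k+1}$. Then $-a'(s)=(2-b)y_{k+1}\ge\ka(s)r(s)$.

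Let $s\in(B_k,B_{k+1})$, $s'\in(B_n,B_{n+1})$ and $s\le s'$. We claim that
\be\label{two}
a(s)\le s\,r(s')+(s'-s)r(s).
\ee
For $n=k$ this follows from $a_k\le r_kB_k$. For $n>k$ we have
$$
a_k=\<f_k,f_n\>+\sum_{j=k+1}^nby_j\<f_k,\ff_j\>\le r_nB_k+y_{k+1}(s-B_k)+r_k(B_n-s),
$$
and (\ref{two}) follows because $a(s)\le a_k-y_{k+1}(s-B_k)$.

For $0\le\si\le T$ define
$$
A(\si):=\int_{\si-1}^\si a(B_ie^x)\,dx,\qquad \te(\si):=\Theta(\ka(B_ie^\si)),\qquad E(\si):=\exp\int_0^\si\te(x)\,dx.
$$
We take the nonincreasing step function $\te(\si)$ right continuous and continue it by its last value. Note that $A$ is nonincreasing and $a(B_ie^\si)\le A(\si)$.

Fix $\si\in[2,T]$ and let $\te=\te(\si)$, $X=X_\te$, $L=L_\te$. Multiply (\ref{two}) by $X\Phi(\te)$, take $s'=Xs=B_ie^x$, and integrate over $x\in[\si-1,\si]$. Since $\Phi(\te)\le\ka(s')\le\ka(s)$, we get
\be\label{delay}
A'(\si)+X(X-1)A'(\si-L)+X\Phi(\te)A(\si-L)\le0 .
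\ee
By (\ref{Phi}), the left side equals $\partial_\si V+\te V$, where
$$
V(\si,\te):=A(\si)+X(X-1)A(\si-L)-\te\int_0^Le^{-\te x}A(\si-x)\,dx .
$$
Thus $E(\si)V(\si,\te(\si))$ does not increase between the jumps of $\te(\si)$. At the jumps we use the bound $|\partial_\te V|\le CA(\si-2)$, which holds because $|A'(\si-L)|\le A(\si-2)$.

Put
$$
Z_j:=\max_{0\le\si\le\min(j,T)}E(\si)A(\si),\qquad \de_l:=\te(l-2)-\te(l).
$$
Then $Z_2\le Ca_i$, $\sum_{l\ge3}\de_l\le7$ and $E(\si)\le CE(\si-2)$. Summing over the jumps gives
$$
E(\si)V(\si,\te(\si))\le Ca_i+C\sum_{l=3}^j\de_lZ_{l-2},\qquad 2\le\si\le\min(j,T).
$$
If $\si\in(l-1,l]$, $l\ge3$ and $0\le x\le L$, then
$$
E(\si)e^{-\te(\si)x}\le E(\si-x)e^{\de_l}\le E(\si-x)+C\de_lE(\si-2).
$$
From the definition of $V$ and the inequality $\te L\le0.96$ we now obtain
$$
Z_j\le0.96\,Z_j+Ca_i+C\sum_{l=3}^j\de_lZ_{l-2}.
$$
The discrete Gronwall inequality yields $Z_j\le Ca_i\prod_l(1+C\de_l)\le C'a_i$. Finally, $a_m\le A(T)$ and $E(T)=\prod_{k=i+1}^m(B_k/B_{k-1})^{\te_k}$.
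\end{proof}

{\bf Proof of the upper bound in Theorem \ref{T1}.} Assume that $a_m>0$ and put $w_k:=B_k^2/a_k$. Then $w_0\ge1$, and $w_k\ge B_k^2/a_{k-1}\ge w_{k-1}+2bt_k$ by (\ref{basic}). Hence $w_k\ge b(k+1)t_k$, where $t_0:=1$.

By Lemma \ref{L1}, the numbers $\xi_k:=\ln(a_{k-1}/a_k)-\te_k\ln(B_k/B_{k-1})$ satisfy $\sum_{k=i+1}^m\xi_k\ge-C$ for all $i$. The weights $2/(2+\te_k)\in(0,1]$ are nondecreasing, so summation by parts gives
$$
-C\le\sum_{k=1}^m\frac{2\xi_k}{2+\te_k}=\ln\frac{a_0}{a_m}-\sum_{k=1}^m\bt_k\ln\frac{w_k}{w_{k-1}} .
$$
Put $\al_0:=\al$, $\al_k:=\min\{\al,\bt_k\}$ for $1\le k\le m$, and $\al_{m+1}:=0$. Replacing $\bt_k$ by $\al_k$ and summing by parts again, we get
\begin{align*}
\ln\frac{a_0w_0^\al}{a_m}+C&\ge\sum_{k=0}^m(\al_k-\al_{k+1})\ln w_k\\
&\ge\al\ln b+\sum_{k=1}^m\al_k\ln\frac{k+1}k+\sum_{k=0}^m(\al_k-\al_{k+1})\ln t_k ,
\end{align*}
where terms with $t_k=0$ are omitted. Since $\al_k\le Ct_k$, the last sum is at least $\int_0^\al\ln(x/C)\,dx\ge-C'$. It remains to note that $a_0w_0^\al=\|f\|^{2-2\al}\|f\|_{A_1(\D)}^{2\al}$. \qed

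\medskip
{\bf Lower bounds.} Let $\ka_\infty:=\lim\ka_k$. If $\al\le\bt(\ka_\infty)$, then $R_m\asymp m^{-\al/2}$. In this case we use the example from \cite{T23}: $\D$ is a symmetrized orthonormal basis and $f$ is the sum of $2m$ basis vectors. Then $\|f_m\|\ge m^{1/2}$, so $\ga_m^{\tau,b}(\al,H)\ge\frac12m^{-\al/2}$.

If $\al>\bt(\ka_\infty)$, then $\min\{\al,\bt_k\}=\bt_k$ for large $k$, and Lemma \ref{L2} below completes the proof of Theorem \ref{T1}. We first fix some conventions for the constructions.

\begin{Remark}\label{R1}\rm
We work in a separable subspace of infinite codimension in $H$. A \emph{new} vector is a unit vector orthogonal to all vectors introduced before it. If $M\ge\|g\|$ and $e$ is new, then
$$
\psi_\pm(g,M):=g/M\pm(1-\|g\|^2/M^2)^{1/2}e
$$
are unit vectors, $g=M(\psi_++\psi_-)/2$, and $\<x,\psi_\pm\>=\<x,g\>/M$ for all earlier $x$. A similar device is used in \cite{Liv,KS}. A symmetric system of unit vectors whose span contains all the residuals is completed to a dictionary by a symmetrized orthonormal basis of its orthogonal complement. This does not change the numbers $r_k$.
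\end{Remark}

\begin{Lemma}\label{L2}
If $\ka_\infty\le1$, then there are a dictionary $\D$, an element $f$ with $\|f\|_{A_1(\D)}<\infty$, a realization of the WGA$(\tau,b)$ and $c>0$ such that
$$
\|f_m\|^2\ge c\exp\Big(-\sum_{k=1}^m\bt_k/k\Big),\qquad m=1,2,\dots.
$$
\end{Lemma}

\begin{proof}
We build a curve for which (\ref{two}) is sharp, and then turn it into a sequence of residuals. The symbols $a(s)$, $r(s)$, $\te(s)$ are defined anew, and constants may depend on $\tau$ and $b$.

{\it Step 1. The functions $r$ and $a$.} Let $\te_\infty:=\Theta(\ka_\infty)\le1.2$. A number $\ep\in(0,0.1]$ will be fixed in Step 2. Choose a smooth nonincreasing function $\vartheta:(0,\infty)\to(\te_\infty,\te_\infty+\ep]$ such that $|W\vartheta'(W)|\le C$ and
$$
\vartheta(2^j)=\Theta(\ka_{2^{j-10}}+2^{-j/20})\quad\text{for all large }j.
$$
Define $W(s)$, $s>0$, by $sW'=(2+\vartheta(W))W$ and $W(1)=1$. Put
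$$
\te(s):=\vartheta(W(s)),\qquad r(s):=s/W(s).
$$
Then $-r'=(1+\te)r/s$, $r''\ge2r/s^2$ and $W(2s)\le16W(s)$. Also $s^2\le W(s)\le s^4$ for $s\ge1$.

If $2^{j-1}<W(2s)\le2^j$, then $2^j\le32W(s)$. Hence for large $s$
\be\label{slack}
\Phi(\te(2s))\ge\ka_k+s^{-1/4}\quad\text{whenever}\quad k\ge W(s)/32 .
\ee
Since $\bt$ is Lipschitz and $\bt_k$ is nonincreasing, summation over dyadic intervals gives, for $s\ge1$,
\be\label{size}
-\ln(s\,r(s))=\int_1^{W(s)}\frac{\vartheta(W)}{2+\vartheta(W)}\frac{dW}W\le C+\sum_{k\le W(s)}\frac{\bt_k}k .
\ee

Put
$$
a(s):=\min_{y\ge s}\,\big(s\,r(y)+(y-s)r(s)\big).
$$
The minimizer $Y=Y(s)$ is given by $-r'(Y)=r(s)/s$, so it is smooth and $0<Y'\le C$. Write $x:=Y/s$, $\te:=\te(s)$ and $\te^*:=\te(Y)$. The equation for $Y$ reads $W(Y)=(1+\te^*)W(s)$, whence
\be\label{xx}
x^{2+\te^*}\le1+\te^*\le x^{2+\te},\qquad \frac{r(Y)}{r(s)}=\frac x{1+\te^*}.
\ee
In particular $x<2$ and $a(s)\ge c\,s\,r(s)$. From $a'=r(Y)-r(s)+(Y-s)r'(s)$ we get
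$$
\mu(s):=-\frac{a'(s)}{r(s)}=1-\frac x{1+\te^*}+(1+\te)(x-1),\qquad |\mu'(s)|\le\frac Cs.
$$
This expression equals $\Phi(\te^*)$ if we replace $\te$ by $\te^*$ and $x$ by $X_{\te^*}$. For $0\le v\le2$ the function $z\mapsto(1+z)(e^{v/(2+z)}-1)$ is nondecreasing on $[0,\infty)$. To see this, differentiate and use $1-e^{-l}\ge l-l^2/2$. Applying it with $v=\ln(1+\te^*)$, together with both bounds for $x$ in (\ref{xx}), we obtain
\be\label{mu}
\mu(s)\ge\Phi(\te^*)\ge\Phi(\te(2s)).
\ee
As $\ep\to0$, we have $x\to X_{\te_\infty}$ and $\mu\to\ka_\infty$ uniformly in $s$. So we may assume that $\mu\le1.1$.

{\it Step 2. A positive semidefinite kernel.} Define a symmetric kernel on $(0,\infty)^2$ by
$$
K(s,s'):=\begin{cases}a(s)-(s'-s)r(s),& s\le s'\le Y(s),\\ s\,r(s'),& s'\ge Y(s).\end{cases}
$$
On the set $\{s\le s'\}$ it is $C^1$, and $0\le K(s,s')\le s\,r(s')$ and $-r(s)\le\partial_2K\le0$ there. In the second region $\partial_1K=r(s')$. In the first region $\partial_1K=r(Y)+(Y-s')r'(s)$, which lies between $(1-\mu(s))r(s)\ge-r(2s)$ and $r(Y)$. Thus $|\partial_1K|\le r(s')$ in both regions, and
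\be\label{lip}
|K(z,s)-K(z,s')|\le r(z)|s-s'|\qquad\text{for all }z,s,s'>0 .
\ee

We show that $K$ is positive semidefinite if $\ep$ is small. The kernel $G(s,s'):=K(s,s')/(r(s)r(s'))$ tends to zero as $\min(s,s')\to0$, and it equals $W(s)$ for $s'\ge Y(s)$. The derivative $\partial_1G$ jumps by $(2-\mu(s))/r(s)$ when $s'$ increases through $s$. For $s<s'<Y(s)$ we have
$$
\partial_1G=\frac{(s+a/r)'(s)}{r(s')}=\frac{(2+\te)x}{(1+\te^*)\,r(s')}.
$$
Given finitely many $c_i\in\R$ and $s_i>0$, define $\psi\in L_2(\R)$ by
$$
\psi(\ln s):=W(s)^{1/2}\sum_ic_i{\bf 1}_{(0,s_i)}(s).
$$
Integrating the mixed derivative of $G$ and substituting $s=e^\si$, $s'=e^{\si'}$, we find
$$
\sum_{i,j}c_ic_jG(s_i,s_j)=\int(2-\mu)\psi^2\,d\si+2\iint_{s<s'<Y(s)}n(s,s')\psi(\si)\psi(\si')\,d\si\, d\si',
$$
where
$$
n(s,s'):=(2+\te)x\,\frac{1+\te(s')}{1+\te^*}\Big(\frac{s\,r(s)}{s'r(s')}\Big)^{1/2}.
$$
Let $X=X_{\te_\infty}$ and $L=L_{\te_\infty}$. As $\ep\to0$, the width $\ln x$ of the strip of integration tends uniformly to $L$. On the strip, $n-(2+\te_\infty)Xe^{\te_\infty(\si'-\si)/2}$ tends uniformly to zero. By the Schur test, the quadratic form converges in operator norm to the convolution form with symbol
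$$
2-\ka_\infty+2(2+\te_\infty)X\int_0^Le^{\te_\infty z/2}\cos(\omega z)\,dz,\qquad\omega\in\R.
$$
Since $\te_\infty\le1.2$, we have $L\le1/4$, $X\le1.3$ and $(2+\te_\infty)L\le\ln2.2<0.79$. The inequality $(\sin z)/z\ge-1/4$ shows that the integral is at least $-L(1/4+e^{0.15}-1)\ge-0.42L$. So the symbol is at least
$$
1-2\cdot1.3\cdot0.79\cdot0.42>0.1 .
$$
We fix $\ep$ so small that our form is nonnegative.

{\it Step 3. The curve.} By Step 2 there is a continuous curve $F_0$ in a separable Hilbert space with $\<F_0(s),F_0(s')\>=K(s,s')$. Put $F(s):=\int_s^{s+1}F_0(z)\,dz$ for $s\ge1$. By (\ref{lip}),
\be\label{F1}
|\<F(z),F(s)-F(s')\>|\le r(z)|s-s'|,\qquad \|F'(s)\|^2\le2r(s)\le2/s .
\ee
For large $s$, relations (\ref{slack}), (\ref{xx}) and (\ref{mu}) give $\mu(s)\ge s^{-1/4}$ and $Y(s)-s\ge cs^{3/4}>1$. Hence only the first formula for $K$ enters $\|F(s)\|^2$. For that formula $(\partial_1+\partial_2)K(z,z')=a'(z)-(z'-z)r'(z)$. Therefore, for large $s$,
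\be\label{F2}
\frac d{ds}\|F(s)\|^2=-\mu(s)r(s)\big(1+O(s^{-3/4})\big),\qquad \|F(s)\|^2\ge c\,s\,r(s).
\ee

{\it Step 4. The residuals.} Take a sufficiently large number $s_*$. The constants in this step do not depend on it. Put $N:=\lceil W(s_*)\rceil$, $s_N:=s_*$, $\Delta(s):=\frac b{2-b}\mu(s)r(s)$, and for $k>N$
$$
s_k:=s_{k-1}+(1-s_{k-1}^{-1/2})\Delta(s_{k-1}),\qquad D_k:=(s_k-s_{k-1})\Delta(s_{k-1}).
$$
The sign $\approx$ will mean equality up to a factor $1+O(s_k^{-3/4})$. Since $|\Delta'|\le Cr/s$, we have $\Delta(s)\approx\Delta(s_{k-1})$ on $[s_{k-1},s_k]$, and $D_{k+1}\approx D_k$. By (\ref{F1}) and (\ref{F2}),
$$
P_k:=\frac b2\big(\|F(s_{k-1})\|^2-\|F(s_k)\|^2\big)-\frac{2-b}2\|F(s_{k-1})-F(s_k)\|^2\approx\frac{2-b}2D_k .
$$
Define $z_N:=D_{N+1}/2$ and $z_k:=P_k-(1-b)z_{k-1}$. The relative errors $\eta_k:=2z_k/D_{k+1}-1$ satisfy
$$
|\eta_k|\le(1-b)|\eta_{k-1}|+Cs_k^{-3/4}
$$
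as long as $|\eta_{k-1}|\le1$. The ratios $s_k/s_{k-1}$ are uniformly close to one, so induction gives $|\eta_k|\le(2C/b)s_k^{-3/4}$. In particular, $z_k>0$.

With new vectors $e_k$, $k\ge N$, put $f_k:=F(s_k)+z_k^{1/2}e_k$. For $k>N$ put
$$
y_k:=\|f_{k-1}-f_k\|/b,\qquad \ff_k:=(f_{k-1}-f_k)/(by_k).
$$
The recursion for $z_k$ says exactly that $\|f_{k-1}\|^2-\|f_k\|^2=b(2-b)y_k^2$. Hence $\<f_{k-1},\ff_k\>=y_k$ and $\<f_k,\ff_k\>=(1-b)y_k$. Moreover,
$$
(by_k)^2\approx D_k=\frac{(s_k-s_{k-1})^2}{1-s_{k-1}^{-1/2}},
$$
so that $by_k\ge s_k-s_{k-1}$ and $(1-b)y_k\le y_{k+1}$. Now (\ref{F1}) gives $|\<f_n,\ff_k\>|\le r(s_n)$ for $n\ge N$, $n\ne k-1,k$.

The bound $0\le K(s,s')\le s\,r(s')$, which by symmetry holds for all $s,s'$, allows us to choose $M\ge\|f_N\|$ with $|\<f_n,f_N\>|\le Mr(s_n)$ for all $n\ge N$. Let $\D_0$ consist of the $\ff_k$, the two vectors $\psi_\pm(f_N,M)$, and their negatives. We have shown that
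$$
\sup_{g\in\D_0}\<f_{k-1},g\>\le\max\{y_k,r(s_{k-1})\},\qquad k>N.
$$
From $W'=(2+\te)/r$ and $\mu\le1.1$ we get $W(s_k)-W(s_{k-1})\le4$, and so $W(s_k)\le4k$. By (\ref{slack}) and (\ref{mu}) with $s=s_{k-1}$,
$$
y_k\ge\frac{(1-s^{-1/2})(\ka_k+s^{-1/4})}{2-b}\,r(s)\ge t_k\,r(s_{k-1}).
$$
Thus $\ff_k$ is an admissible choice at each step $k>N$.

{\it Step 5. The first $N$ steps.} Let $\rho:=\sup_{g\in\D_0}\<f_N,g\>>0$. If $b=1$, add to $\D_0$ new vectors $\pm e'_1,\dots,\pm e'_N$ and put $f_k:=f_N+\rho\sum_{j=k+1}^Ne'_j$ for $0\le k<N$.

If $b<1$, let $\psi_0$ be a weak limit point of a maximizing sequence for $\rho$. Add $\pm\psi$ to $\D_0$, where $\psi:=\psi_0+(1-\|\psi_0\|^2)^{1/2}e'$ and $e'$ is new. Put $f_k:=f_N+\rho((1-b)^{k-N}-1)\psi$ for $0\le k<N$.

In both cases each step $k\le N$ is a step of the algorithm with an exact maximizer, namely $e'_k$ or $\psi$. The suprema at later steps are unchanged. Complete the system as in Remark \ref{R1}. Then $f:=f_0$ is a finite combination of dictionary elements. The required bound follows from (\ref{F2}), (\ref{size}) and $W(s_m)\le4m$.
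\end{proof}

\section{Arbitrary weakness sequences}\label{A}

From Section \ref{M} we keep only the notation $a_k,y_k,B_k$, the relations (\ref{basic}) and Remark \ref{R1}. We begin with the optimality conditions for $I_m$. The multipliers will give the upper bound, and the minimizer will give the example. Put $t'_k:=\max\{t_k,2^{-k}\}$.

\begin{Lemma}\label{L3}
There are numbers $u_k>0$, $\la_k\in[0,1]$ and $P_{k-1}\ge0$, $k\ge1$, such that, with $U_k:=u_1+\dots+u_k$,
\be\label{kkt1}
t'_k\le u_kU_k\le1,\qquad \la_k(u_kU_k-t'_k)=0,
\ee
\be\label{kkt2}
u_k=P_{k-1}+\tfrac12\la_kU_k,\qquad P_{k-1}=P_k+\tfrac12\la_ku_k .
\ee
\end{Lemma}

\begin{proof}
Take a minimizer for $I_n(\{t'_k\})$. The gradients of the constraints form a triangular matrix with positive diagonal. Hence there are multipliers $\la_k\ge0$ with $\la_k(u_kU_k-t_k')=0$ and
$$
2u_k=\la_kU_k+\sum_{j=k}^n\la_ju_j .
$$
This is (\ref{kkt2}) with $P_k:=\frac12\sum_{k<j\le n}\la_ju_j$. If $\la_k=0$, then $k<n$ and $u_k=P_k\le u_{k+1}$. So backward induction gives $u_kU_k\le1$. Consequently $P_{k-1}\le u_k\le1$, and $u_k\ge\frac12\la_k(u_k+U_k)$ gives $\la_k\le1$. Now let $n\to\infty$ along a diagonal subsequence.
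\end{proof}

Put $U_0:=0$ and
$$
s_k:=u_kU_k,\qquad h_k:=P_k/U_k,\qquad \ell_k:=P_kU_k,\qquad \Lambda_m:=\sum_{k=1}^m\la_kt_k .
$$
For $k\ge2$, (\ref{kkt2}) gives
$$
h_{k-1}-h_k=\frac{u_k}{U_k}\Big(\frac{P_{k-1}}{U_{k-1}}+\frac{\la_k}2\Big).
$$
The right side is at least $h_{k-1}h_k$, and it is also at least $u_k^2/U_k^2$. Since $h_1=1-\la_1\le1$, we obtain
\be\label{h}
h_k\le\frac1k\quad(k\ge1),\qquad h_{k-1}-h_k\ge\frac{u_k^2}{U_k^2}\ge\frac{\la_k^2}4\quad(k\ge2).
\ee
Next, for $k\ge2$ and all real $v,V$,
\be\label{id}
v^2+h_{k-1}V^2-h_k(V+v)^2-\la_kv(V+v)=\frac{\la_k+2h_k}{2p_k}(v-p_kV)^2,
\ee
where $p_k:=u_k/U_{k-1}\ge\la_k/2$. Indeed, by (\ref{kkt2}) the gradient of the form on the left vanishes at $(v,V)=(u_k,U_{k-1})$. So this form is a multiple of $(v-p_kV)^2$, and the coefficient of $vV$ determines the multiple.

Lemma \ref{L3} also gives
\be\label{ell}
\ell_0=0,\qquad 0\le\ell_k\le s_{k+1}\le1,\qquad \ell_k-\ell_{k-1}=u_k^2-\la_kt'_k .
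\ee
Let $\{v_k\}$ be admissible for $I_m(\tau)$. Summing (\ref{id}) with $v=v_k$, $V=\sum_{j<k}v_j$, and using $h_1=1-\la_1$, we get $\sum v_k^2\ge\Lambda_m$. Together with (\ref{ell}) this shows that
\be\label{dual}
\Lambda_m\le I_m(\tau)\le\sum_{k=1}^mu_k^2\le\Lambda_m+2 .
\ee
Finally, multiply the last equality in (\ref{ell}) by $\ell_k+\ell_{k-1}$ and sum over $k$. We have $\ell_k+\ell_{k-1}\le3U_k^2/k$ by (\ref{h}), and $\la_kU_k^2\le2t'_k$ by (\ref{kkt1}) and (\ref{kkt2}). Therefore
\be\label{err}
\sum_{k=1}^ms_k^2h_k=\sum_{k=1}^mu_k^2\ell_k\le\ell_m^2+6\sum_{k=1}^m\frac{(t'_k)^2}k\le CS_m .
\ee

{\bf Proof of the upper bound in Theorem \ref{T2}.} For a realization with $a_m>0$ put
$$
v_k:=\sqrt{b(2-b)}\,y_k,\qquad V_k:=\sqrt{(2-b)/b}\,B_k,\qquad J_k:=a_k+h_kV_k^2 .
$$
By (\ref{basic}) we have $a_k=a_{k-1}-v_k^2$, $V_k=V_{k-1}+v_k$ and $v_kV_{k-1}\ge\ka_ka_{k-1}$. For $k\ge2$, identity (\ref{id}) gives
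\begin{align*}
J_{k-1}-J_k&\ge\la_k\Big(v_kV_{k-1}+\frac{(v_k-p_kV_{k-1})^2}{2p_k}\Big)\\
&\ge\la_k\max\{\ka_ka_{k-1},\ p_kV_{k-1}^2/2\}.
\end{align*}
Hence $\la_k\ka_kJ_{k-1}\le(J_{k-1}-J_k)(1+2\ka_kh_{k-1}/p_k)$. As $\la_k\le2p_k$, it follows that
$$
J_k\le J_{k-1}\big(1-\la_k\ka_k+4\ka_k^2h_{k-1}\big).
$$

Take $n:=\lceil V_0^2/a_0\rceil\le4B_0^2/(ba_0)$. The Cauchy inequality gives $V_n\le V_0+(n(a_0-a_n))^{1/2}$, so $J_n\le2a_0+2V_0^2/n\le4a_0$. With $n':=\min(n,m)$ we conclude that
$$
a_m\le4a_0\exp\big(-(2-b)(\Lambda_m-\Lambda_{n'})+CS_m\big).
$$
For $n>m$ this follows simply from $a_m\le a_0$.

By (\ref{h}) and summation by parts, $\sum_{k\le n}k\la_k^2\le9+4\ln n$. Thus
$$
2\Lambda_{n'}\le\sum_{k\le n'}\Big(\frac\al4k\la_k^2+\frac4\al\frac{t_k^2}k\Big)\le\al\ln n+\frac C\al S_m .
$$
Using (\ref{dual}), we arrive at
$$
a_m\le b^{-\al}a_0^{1-\al}B_0^{2\al}\exp\big(-(2-b)I_m(\tau)+CS_m/\al\big),
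$$
which is the upper bound in (\ref{main2}). \qed

\medskip
{\bf Lower bounds.} The construction of Section \ref{M} needs slowly varying steps. The next one allows arbitrary steps.

\begin{Lemma}\label{L4}
For any sequence $\{s_k\}\subset(0,1]$ there are numbers $w_k$ with
\be\label{w}
w_0=2/b,\qquad w_k-w_{k-1}\ge\max\{2bs_k(1-s_k),\ b^2s_k/2\},
\ee
a dictionary $\D$, an element $f$ with $\|f\|^2=w_0$ and $\|f\|_{A_1(\D)}\le w_0+1$, and a realization of the WGA$(\{s_k\},b)$ such that
$$
\|f_k\|^2=\|f_{k-1}\|^2\big(1-b(2-b)s_k^2/w_{k-1}\big),\qquad k\ge1 .
$$
\end{Lemma}

\begin{proof}
Given $w=w_{k-1}\ge2/b$ and $s=s_k$, put
$$
\de=\de_k:=bs(1-s),\qquad q=q_k:=\frac{w-bs^2}{w+\de}=1-\frac{bs}{w+\de},
$$
and $w_k:=(w-b(2-b)s^2)/q^2$. A direct computation gives
$$
w_k-w-2\de=b^2s^2\,\frac{(w+\de-s)^2+w-s^2}{(w-bs^2)^2}\ge b^2s^2\Big(1+\frac{1-2s}w\Big)\ge b^2s^2\Big(1-\frac s2\Big).
$$
This implies (\ref{w}). It also implies
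$$
-2\ln(1-\de)\le2\de+\frac{\de^2}{1-\de}\le2\de+b^2s^2(1-s)\le w_k-w .
$$
So, with $\si_k:=-\sum_{j\le k}\ln(1-\de_j)$, the sequence $w_k-1-2\si_k$ is positive and nondecreasing. Write it as $\sum_{j=0}^k\eta_j^2$.

In $L_2(\R)$ let $\chi_\si(x):=\sqrt2\,e^{x-\si}{\bf 1}_{x<\si}$, so that $\<\chi_\si,\chi_{\si'}\>=e^{-|\si-\si'|}$. The curve $\Gamma(\si):=\chi_0+\int_0^\si\chi_z\,dz$, $\si\ge0$, satisfies
$$
\<\Gamma(\si),\Gamma(\si')\>=2+2\min(\si,\si')-e^{-|\si-\si'|}.
$$
With new vectors $e_j$ put $g_k:=\Gamma(\si_k)+\sum_{j=0}^k\eta_je_j$. Then
$$
\<g_k,g_n\>=w_k+1-e^{\si_k-\si_n},\qquad k\le n .
$$
Let $\ff_k:=(g_{k-1}-q_kg_k)/(bs_k)$. The definitions of $q_k$ and $w_k$ give $\|\ff_k\|=1$ and $\<g_{k-1},\ff_k\>=s_k$.

We claim that $|\<g_n,\ff_k\>|\le1$ for all $n$ and $k$. For $n<k$,
$$
bs\<g_n,\ff_k\>=(1-q)\<g_n,g_{k-1}\>-q\de e^{\si_n-\si_{k-1}}\in[-bs,bs],
$$
because $0\le\<g_n,g_{k-1}\>\le(w_nw)^{1/2}\le w$. For $n\ge k$,
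$$
\<g_n,\ff_k\>=\frac{(1-b)s}q+(1-e^{\si_k-\si_n})\Big(\frac1{w+\de}-(1-s)\Big).
$$
This is at least $-1$. Since $q\ge1-b/w$, it is at most $1-b+b/w+1/w\le1$. The claim is proved.

Form $\D$ from the $\ff_k$ and $\psi_\pm(g_0,w_0+1)$ as in Remark \ref{R1}. Since $0\le\<g_n,g_0\>\le w_0+1$, we have $\sup_{g\in\D}\<g_n,g\>\le1$ for all $n$. The vectors $f_k:=q_1\cdots q_k\,g_k$ satisfy $f_k=f_{k-1}-b\<f_{k-1},\ff_k\>\ff_k$. They form the required realization for $f:=g_0$.
\end{proof}

Apply Lemma \ref{L4} with $s_k=u_kU_k$. Since $s_k\ge t_k$, we get a realization of the WGA($\tau,b$). From (\ref{w}) and $U_k^2\le2\sum_{j\le k}s_j$ we obtain
$$
w_{k-1}\ge\frac{b^2}2\Big(1+\sum_{j\le k}s_j\Big)\ge\frac{b^2U_k^2}4,\qquad w_{k-1}\ge bU_k^2-2b\sum_{j<k}s_j^2 .
$$
Let $x_k:=b(2-b)s_k^2/w_{k-1}\le1/2$. The first of these bounds gives $\sum x_k^2\le C(b)$. Together they give
$$
\frac{x_k}{2-b}-u_k^2=u_k^2\,\frac{bU_k^2-w_{k-1}}{w_{k-1}}\le\frac8b\,\frac{u_k^2}{U_k^2}\sum_{j<k}s_j^2 .
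$$
By (\ref{h}) and (\ref{err}), the sum of the right sides over $k\le m$ is at most $\frac8b\sum_{j\le m}s_j^2h_j\le C(b)S_m$. Hence, by (\ref{dual}),
$$
\ln\frac{\|f\|^2}{\|f_m\|^2}\le\sum_{k=1}^m(x_k+x_k^2)\le(2-b)I_m(\tau)+C(b)S_m .
$$
As $\|f\|_{A_1(\D)}\le C(b)\|f\|$, this proves (\ref{main2}).

It remains to prove the last assertion of Theorem \ref{T2}. Let $\zeta_j$ and $2^{j/2}\nu_j$ be the $\ell_2$-norms, over the block $\{k\le m:2^j\le k<2^{j+1}\}$, of a minimizer for $I_m(\tau)$ and of $\tau$, respectively. The constraints and the Cauchy inequality give $\nu_j\le\zeta_j\sum_{i\le j}2^{(i-j)/2}\zeta_i$. Hence $\sum\nu_j\le4I_m(\tau)$ (compare \cite{LT01,Nov}). If the means of $t_k$ tend to zero, then $\nu_j\to0$ uniformly in $m$. Therefore $S_m\le1+\sum\nu_j^2=o(I_m(\tau))$ when $I_m(\tau)\to\infty$. This completes the proof of Theorem \ref{T2}. \qed

\medskip
{\bf An example.} Suppose that only every $d$th step is controlled: $t_{jd}=\rho_j$, and $t_k=0$ for all other $k$. Let $\{\rho_j\}$ be nonincreasing with $\sum\rho_j^2/j<\infty$. Then
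\be\label{ex}
\ga_m^{\tau,b}(\al,H)\asymp\exp\Big(-\frac{2-b}{2(1+\sqrt d)}\sum_{j\le m/d}\frac{\rho_j}j\Big).
\ee
Indeed, for an admissible $\{u_k\}$ with partial sums $U_k$ put $\xi^2:=\sum_ju_{jd}^2$ and $\eta^2:=\sum_ku_k^2-\xi^2$. Hardy's inequality, applied to the sums of $u_k$ over blocks of length $d$, gives
$$
\sum_{j\le m/d}\frac{\rho_j}j\le\sum_{j\le m/d}u_{jd}\frac{U_{jd}}j\le2\xi\big(\xi+\sqrt{d-1}\,\eta\big)\le(1+\sqrt d)(\xi^2+\eta^2).
$$
Conversely, take $u_{jd}:=(2\rho_j/\sqrt d)^{1/2}(\sqrt j-\sqrt{j-1})$ for $j\le m/d$. Take $u_k:=u_{jd}/(1+\sqrt d)$ for $(j-1)d<k<jd$, and $u_k:=0$ for the remaining $k$. This sequence is admissible, and
$$
\sum_k u_k^2=\frac1{1+\sqrt d}\sum_{j\le m/d}\frac{\rho_j}j+O(1).
$$
Now (\ref{ex}) follows from Theorem \ref{T2}. For $d=1$ it agrees with Theorem \ref{T1}. For $d>1$ it shows that inserting uncontrolled steps, none of which increases the error, multiplies the exponent by $2/(1+\sqrt d)$.

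\end{document}
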